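# A rank dichotomy for assignment problems of any fixed degree with forbidden cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an integer polynomial of fixed degree over permutation matrices, when some facility–location pairs may be forbidden. We attach to the objective a rank defined by its second differences. Bounded rank gives a reduction to absolute Linear Assignment Problems and a randomized pseudo-polynomial algorithm. Conversely, suppose that the rank exceeds a fixed power of $m\log(2n\Delta)$, where $n$ is the order and $\Delta$ bounds the costs. Then forbidding pairs reproduces every quadratic function of $m$ Boolean variables with small integer coefficients, up to an affine rescaling and a small error. Hence every class with bounded degree and bounded integer costs that is closed under deleting facilities and locations is either solvable in randomized polynomial time or NP-hard under non-uniform reductions.

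*Keywords:* Quadratic Assignment Problem; Higher-degree assignment problems; Linear Assignment Problem; Computational complexity

## 1. Introduction

An assignment problem of degree $d$ places $n$ facilities on $n$ locations at a cost that depends on up to $d$ placements at a time. We call a facility–location pair a *cell*, a row or column a *line*, and a permutation matrix an *assignment*. Given a set $E$ of allowed cells, the problem $\mathrm{AP}(f,E)$ is

$$\text{minimize}\quad f(x)=\sum_{S}C_S\prod_{c\in S}x_c \tag{1}$$

subject to

$$x \text{ is an } n\times n \text{ permutation matrix},\qquad x_c=0\quad \forall c\notin E. \tag{2}$$

Here $S$ ranges over sets of at most $d$ cells, no two in a line, and the $C_S$ are integers with $|C_S|\le\Delta$. Degree one gives the Linear Assignment Problem (LAP). Degree two gives the Quadratic Assignment Problem (QAP) [1], which is strongly NP-hard [2]. Higher degrees go back to Lawler [3] and include the biquadratic problem [4]. Forbidden cells arise from eligibility rules and from branching.

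Erdoğan and Tansel [5] gave two ways in which a QAP can be governed by a linear objective. Additively decomposable costs give a linear function. Multiplicatively decomposable costs give the square of one, and lead to the *absolute LAP*, which minimizes $|\sum_c v_cx_c|$. They closed by pointing to the search for further exploitable structures. We determine how far such structures extend, in every fixed degree, if they must tolerate forbidden cells and if running time is measured in $n$ and $\Delta$.

The answer depends on one number, the *exchange rank* $\rho(f)$. It is $0$ for the first decomposition of [5] and at most $1$ for the second. For fixed $d$ we prove the following.

- After $(\rho+2)^{O(1)}$ adaptively chosen lines have been assigned, $f$ is a polynomial in $(\rho+2)^{O(1)}$ linear forms. This reduces $\mathrm{AP}(f,E)$ to absolute LAPs and solves it in randomized time $(2n\Delta)^{(\rho+2)^{O(1)}}$ (Theorem 1).
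- If $\rho(f)$ exceeds a fixed power of $m\log(2n\Delta)$, then the choice of $E$ alone simulates any quadratic function of $m$ Boolean variables with integer coefficients bounded by $m$ (Theorem 3). We prove that $E$ exists but do not compute it efficiently.
- These results give dichotomies for classes of instances, under non-uniform complexity assumptions (Theorem 4).

Most work following [5] concerns objectives that are exactly linear. Kabadi and Punnen [6] recognized these in the quadratic case, and Çela et al. [7] treated higher-order shortest path problems. Berstein and Onn [8] optimized functions of a fixed number of given linear forms over assignments, in the tradition of randomized exact matching [9]. Our results supply a converse for polynomial objectives. Jansen and Marx [10] proved a hereditary dichotomy for subgraph problems, and Chandrasekaran et al. [11] proved non-uniform hardness of inference for graph families of large treewidth. In their reductions the host graph or the interaction costs may be chosen. In ours every cost is prescribed. Solvable cases that rely on all cells being allowed, such as those of [12], lie outside our classification.

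Kazhdan and Ziegler [13] showed that polynomials of high strength are universal under affine substitutions. Our substitutions are much more limited, and strength is not the right measure here: the square of a quadratic has strength one and can be hard. Kane et al. [14] found single alternating cycles on which a few linear forms vanish. We need to merge prescribed cycles without changing a polynomial, and we do this by a different method.

## 2. Solvable instances and hard instances

Throughout, $d$ is fixed, $n\ge2$, $\Delta\ge1$, logarithms are binary, and $\Lambda=\lceil\log(2n\Delta)\rceil$. Constants in $O(\cdot)$ depend only on $d$. Note that $|f|\le 2^{O(\Lambda)}$ on assignments.

### 2.1. Exchange rank

A *swap* is a matrix that is zero outside a $2\times2$ submatrix, where it has $+1$ on one diagonal and $-1$ on the other. It is *applicable* at an assignment $x$ if $x$ contains its two $-1$ cells. Two matrices are *disjoint* if no line contains nonzero entries of both. Write $\partial_zf(x)=f(x+z)-f(x)$.

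Define the **exchange rank** $\rho(f)$ as the largest $r$ for which there are an assignment $x$ and pairwise disjoint swaps $u_1,\dots,u_r,v_1,\dots,v_r$, all applicable at $x$, such that

$$\big(\partial_{u_a}\partial_{v_b}f(x)\big)_{a,b\le r} \tag{3}$$

is nonsingular. Adding a linear function to $f$ does not change $\rho$.

A *decomposition of size $k$* is a decision tree of depth at most $k$ of the following kind. Each inner node queries a line and branches on the cell that the assignment uses in it. That cell is then *revealed*. On the assignments reaching any given leaf, $f$ is a polynomial of degree at most $d$ in at most $k$ linear forms.

**Lemma 1.** *If $f$ has a decomposition of size $k$, then $\rho(f)\le k+(k+1)^d$.*

**Proof.** Follow the tree with the assignment $x$ of (3), and discard the at most $k$ swaps that contain a revealed cell. The remaining entries involve only assignments at one leaf, with linear forms $\ell$. In each column they are a polynomial of degree at most $d$ in $\ell(u_a)$. There are at most $(k+1)^d$ such monomials, which bounds the rank of the remaining matrix. □

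The next lemma is in the spirit of Flanders' work on matrix spaces of bounded rank [15]. Let $T$ be a $j$-linear form on $(\mathbb R^r)^j$, with $j\ge2$. Its *width* is the codimension of $\{u:T(u,\cdot,\dots,\cdot)=0\}$. A *slice* is a bilinear form obtained by keeping the first argument and one other, and putting 0–1 vectors in the rest.

**Lemma 2.** *If all slices have rank at most $R$, then the width is at most $(R+1)^{2^{j-1}-1}$.*

**Proof.** The case $j=2$ is clear. Let $j\ge 3$ and let $D$ be the bound for $j-1$. Putting the $i$th unit vector in the last argument gives a bilinear form $M_i$ on $\mathbb R^r\times(\mathbb R^r)^{\otimes(j-2)}$. By induction, every subset sum of the $M_i$ has rank at most $D$.

For as long as possible, choose $i_t,u_t,v_t$ with $M_{i_t}(u_t,v_t)\ne0$, where $u_t$ lies in the left kernels and $v_t$ in the right kernels of $M_{i_1},\dots,M_{i_{t-1}}$. Suppose this lasts $s$ steps, and consider the matrix

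$$\Big(\sum_t\epsilon_tM_{i_t}(u_a,v_b)\Big)_{a,b\le s}.$$

In its principal minor on $\{t,\dots,s\}$, the variables $\epsilon_1,\dots,\epsilon_{t-1}$ do not occur. The variable $\epsilon_t$ occurs only in entry $(t,t)$, with nonzero coefficient. We can therefore choose $\epsilon_s,\dots,\epsilon_1\in\{0,1\}$ in turn so that all these minors are nonzero. Hence $s\le D$.

When the process stops, all $M_i$ vanish on $U\times V$, where the common kernels $U$ and $V$ have codimension at most $D^2$. A complement of $V$ is spanned by at most $D^2$ products of unit vectors, and each of them defines a slice. A vector of $U$ in the left kernels of these slices annihilates $T$. So the width is at most $D^2(R+1)$. □

### 2.2. Decomposition of instances of low rank

**Theorem 1.** *For fixed $d\ge1$, every instance has a decomposition of size $k\le(\rho(f)+2)^{O(1)}$ whose linear forms have integer coefficients of absolute value $2^{O(\Lambda)}$. The tree and the forms can be computed in time $2^{O(k\Lambda)}$. For every $E$, the problem $\mathrm{AP}(f,E)$ reduces to $2^{O(k\Lambda)}$ absolute LAPs and is solvable in randomized time $2^{O(k\Lambda)}$.*

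The following recursive algorithm removes one degree at a time. A call receives a degree $j$, some revealed cells, a list $\ell$ of $p$ linear forms, and an integer polynomial $g$ of the form (1) and of degree at most $j$. Lines without a revealed cell are *free*, and $g$ involves only cells whose row and column are free. On all assignments containing the revealed cells,

$$f=\Psi(\ell)+\gamma g, \tag{4}$$

where $\Psi$ is a polynomial of degree at most $d$ and $\gamma\neq0$. Initially $j=d$, $p=0$ and $g=f$.

For pairwise disjoint matrices on the free lines, put

$$T(z_1,\dots,z_j)=\sum_{c_1,\dots,c_j}g_{\{c_1,\dots,c_j\}}\,z_1(c_1)\cdots z_j(c_j),$$

where $g_S$ denotes a coefficient of $g$. This symmetric expression equals $\partial_{z_1}\cdots\partial_{z_j}g$ at every point. A *frame* of order $r$ is a family of pairwise disjoint swaps $z_{a,i}$ $(a\le r,\ i\le j)$ on the free lines such that

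$$A=\big(T(z_{a,1},z_{b,2},\dots,z_{b,j})\big)_{a,b\le r} \tag{5}$$

is nonsingular.

**Algorithm 1.**

*Step 1.* If $j=1$, append the linear part of $g$ to $\ell$ and stop.

*Step 2.* Starting from the empty frame, add $j$ swaps at a time until no extension is a frame. For a swap $z$ disjoint from the frame, define the row vector $\varphi(z)=(T(z,z_{b,2},\dots,z_{b,j}))_{b\le r}$.

*Step 3.* For $i=1,\dots,j$, choose a maximal family $B_i$ of pairwise disjoint swaps, on free lines not used so far, whose vectors $\varphi$ are linearly independent. Then choose disjoint cells $o_1,\dots,o_j$ on unused free lines. If there is no room for them, query all free rows and stop.

*Step 4.* Query all lines used in Steps 2 and 3. In each branch, for a cell $c$ whose lines are still free, let $z_i(c)$ be the swap with $+1$ at $c$ and $o_i$. Append to $\ell$ all forms

$$\sum_c x_c\prod_{i\in I}\varphi_{a_i}(z_i(c)),\qquad \emptyset\ne I\subseteq\{1,\dots,j\},\quad a_i\le r. \tag{6}$$

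Recurse with degree $j-1$ and the polynomial $g'$ defined below.

**Proof of Theorem 1.** *Correctness.* Let $z_1,\dots,z_j$ be pairwise disjoint swaps that are disjoint from the frame. They do not extend it, so the Schur complement vanishes:

$$T(z_1,\dots,z_j)=\varphi(z_1)A^{-1}\big(T(z_{a,1},z_2,\dots,z_j)\big)_{a\le r}.$$

Thus, with the other arguments fixed, $T$ is a linear function of $\varphi(z_1)$. By symmetry the same holds in every argument.

Suppose the $z_i$ are also disjoint from $B_1,\dots,B_j$. By maximality, $\varphi(z_i)$ lies in the span of $\varphi(B_i)$. Expanding $z_1$ over $B_1$, then $z_2$ over $B_2$, and so on, shows that $T(z_1,\dots,z_j)$ is a fixed multilinear function of $\varphi(z_1),\dots,\varphi(z_j)$.

Fix a branch of Step 4 and an assignment $x$ in it. Let

$$G(x)=\sum T(z_1(c_1),\dots,z_j(c_j)),$$

summed over ordered tuples of distinct unrevealed cells of $x$. Inclusion–exclusion over coincidences among the $c_i$ expresses $G$ as a polynomial of degree at most $j$ in the forms (6).

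Now expand each swap into its four cells. The terms that take $c_i$ for every $i$ sum to $j!$ times the degree-$j$ part of $g$ on the unrevealed cells. Any other term depends on some $c_i$ at most through its row, or at most through its column. Consider the first case, the second being the same. With the other $j-1$ cells fixed, the row of $c_i$ runs through all remaining free rows, whatever $x$ is. The sum of such a term is therefore a polynomial of degree at most $j-1$. Monomials of $g$ that contain a newly revealed cell also drop in degree.

It follows that $j!\,g=G+g'$ on the branch, for an explicit integer polynomial $g'$ of degree at most $j-1$. So (4) is preserved. Each call multiplies the largest coefficient of $g$ by $n^{O(1)}$, so all coefficients of $g$ and $\ell$ remain $2^{O(\Lambda)}$.

*Size.* Since $|B_i|\le r$, a call queries $O(r+1)$ lines and adds at most $(r+1)^d$ forms. To bound $r$, regard $T$ as a $j$-linear form whose $i$th argument ranges over combinations of $z_{1,i},\dots,z_{r,i}$. By (5), its width is $r$.

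Choose an assignment that contains the revealed cells and at which all swaps of the frame are applicable. Starting from it, each slice is a signed sum of $2^{j-2}$ matrices of the form (3), with $g$ in place of $f$. By (4) and the monomial count in Lemma 1, each of these matrices has rank at most $\rho(f)+(p+1)^d$. Lemma 2 gives $r\le(\rho(f)+p+2)^{O(1)}$. There are at most $d$ nested calls, so $k\le(\rho(f)+2)^{O(1)}$. The tree has at most $n^k$ leaves, and the work at each node is polynomial in $n$, $k$ and $\Lambda$.

*Optimization.* At each leaf, append the form that counts cells outside $E$. Enumerate the $2^{O(k\Lambda)}$ possible value vectors $y$ of the forms in which this count is zero. For a sufficiently large integer $B=2^{O(\Lambda)}$,

$$\ell(x)=y\iff \sum_iB^i(\ell_i(x)-y_i)=0.$$

Testing the right-hand side is an absolute LAP on the free lines, since a constant can be absorbed into the costs of one row. Absolute LAPs with integer costs are solvable in randomized time polynomial in $n$ and the largest absolute cost [8, Theorem 1.2]. At a leaf, $y$ determines $f$. It therefore suffices to evaluate $f$ at one solution for each attainable $y$ and keep the best. Repetition makes the total error probability small. □

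The algorithm also locates the obstruction when the rank is high.

**Lemma 3.** *For every $d\ge2$ and $a\ge1$ there is $b$ with the following property. If $X\ge\Lambda$ is an integer and $\rho(f)\ge X^b$, then there are a call of Algorithm 1 and an integer $P\ge X$ such that, on assignments, $|f|\le2^P$ and $\ell$ takes at most $2^P$ values, and the frame has order at least $P^a$.*

**Proof.** For a call with $p$ forms, the first two conditions hold with $P=C(p+1)X$, where $C$ depends only on $d$. Suppose every frame had order less than its $P^a$. Induction over the at most $d$ nested calls would bound the size of the decomposition by a power of $X$ depending only on $a$ and $d$. For large $b$ this contradicts Lemma 1. □

### 2.3. Restrictions of Boolean polynomials

We next work on the Boolean cube, where degree refers to the multilinear representation. A *restriction* replaces each variable by a constant, a new variable, or the negation of a new variable. Restrictions compose, and they do not increase the degree.

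Let $h$ be a function of Boolean variables $y_{a,i}$ $(a\le r,\ i\le j)$, where $2\le j\le d$. Call $h$ **$(P,r)$-rough** if it is integer-valued, $|h|\le2^P$, and $h=\Psi(\ell)+g$, where

- $\ell$ is an affine map taking at most $2^P$ values on the cube, and $\Psi$ is arbitrary;
- $g$ has degree at most $j$, and its coefficients at the monomials $y_{a,1}y_{b,2}\cdots y_{b,j}$ form a nonsingular $r\times r$ matrix.

In the situation of Lemma 3, the function $f(x+\sum y_{a,i}z_{a,i})$ is rough whenever $x$ contains the revealed cells and the swaps of the frame are applicable at $x$.

**Theorem 2.** *For every $d\ge2$ there is an integer $c(d)$ with the following property. If $P\ge2$ is an integer and $r\ge P^{c(d)}$, then every $(P,r)$-rough function of degree at most $d$ has a restriction $h'$ such that*

$$\Big|h'(s,s')-A_0-W\sum_{i=1}^P(s_i\oplus s_i')\Big|\le \frac W4\qquad\forall s,s'\in\{0,1\}^P, \tag{7}$$

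*for some integers $A_0$ and $W>0$.*

**Proof.** We use induction on $d$. Let $N=P^C$, where the integer $C$ depends only on $d$ and is chosen in Part 3.

*Part 1: a triangular restriction.* Apply Lemma 2 to the form whose coefficients are those of $y_{a_1,1}\cdots y_{a_j,j}$ in $g$. It has a slice of rank at least $r^{2^{-d}}-1$. For each of the $j-2$ vectors defining this slice, identify the variables in its support with one new variable, and set the other variables of that argument to zero. Denote the new variables by $\omega\in\{0,1\}^{j-2}$.

Put

$$\kappa=P+(P+2)(d+2N+20N^2+1)^d,\qquad L=4(\kappa+1).$$

For large $c(d)$ the slice has rank at least $2NL$. We can then greedily choose $N$ nonsingular $L\times L$ submatrices $M_1,\dots,M_N$ with disjoint row sets and disjoint column sets. Set the remaining row and column variables to zero. Block $i$ consists of the variables of $M_i$, and its states are pairs $(\alpha,\beta)\in\{0,1\}^L\times\{0,1\}^L$.

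For $i=1,\dots,N$ in turn, we will restrict block $i$ to a *gadget*

$$\big(\alpha+s_i(\alpha'-\alpha),\ \beta+s_i'(\beta'-\beta)\big). \tag{8}$$

To anticipate the later choices, first draw $20N$ independent uniform sample states for every block. This device is akin to dependent random choice [16].

Given gadgets for the blocks before $i$, give each state of block $i$ a *color* consisting of two items. The first is its contribution to $\ell$. The second is the function induced by $h$ when $\omega$ and the earlier gadget variables vary and each later block ranges over its samples.

As $h$ has degree at most $d$, this function is determined by its values at the points that differ from a reference point in at most $d$ of these coordinates. There are therefore at most $2^\kappa$ colors.

Call $(\alpha,\beta)$ *good* if more than $2^{L/2}$ states $(\alpha',\beta)$ and more than $2^{L/2}$ states $(\alpha,\beta')$ share its color. The fraction of states that are not good is at most $2^{\kappa+1-L/2}=2^{-L/4}$. For any fixed choice of earlier gadgets, the coloring is independent of the samples of block $i$. So the probability that none of these samples is good is at most $2^{-5LN}$. There are at most $2^{4LN}$ choices of earlier gadgets, and $N2^{-LN}<1$. We may thus fix the samples so that a good sample exists at every step, whatever was chosen before.

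At step $i$, take a good sample $(\alpha,\beta)$. An affine space of dimension $D$ contains at most $2^D$ Boolean points. Hence the differences $\alpha'-\alpha$ that preserve the color span a space of dimension greater than $L/2$, and so do the differences $\beta'-\beta$. Since $M_i$ is nonsingular, we can choose them with

$$J_i=(\alpha'-\alpha)^{\mathsf T}M_i(\beta'-\beta)\ne0.$$

Use these in (8), and let $H(\omega,s,s')$ be the final restriction.

State $00$ of every gadget is a sample. So when all later gadgets are at $00$, the states $00$, $10$ and $01$ of gadget $i$ give the same function of the remaining variables. In other words:

($*$) For each $\omega$, every nonconstant monomial of $H(\omega,\cdot)$ contains both variables of the last gadget that it meets.

Moreover, $\ell$ does not depend on $s$ or $s'$, and $g$ has degree at most $j$. The mixed difference of $H$ in all $j-2$ variables $\omega$ therefore has degree at most two. By ($*$),

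$$\partial_\omega H=\text{const}+\sum_iJ_is_is_i'. \tag{9}$$

Setting gadgets to $00$ preserves ($*$) and (9). We keep at least $N/2$ gadgets whose $J_i$ have the same sign.

*Part 2: lowering the degree.* By ($*$), a monomial of $H(\omega,\cdot)$ meets at most $d-1$ gadgets. We encode this function as an assignment instance $f_\omega$ of order at most $4N$.

Give each gadget four rows and four columns, and name its columns by its four states. The state of a gadget is the name of the column assigned to its first row, or $00$ if that column is not one of its own. Then $s_i$, $s_i'$ and $s_is_i'$ are all linear in the assignment. So $f_\omega$ has degree at most $d-1$ and integer coefficients of size $2^{O(P)}$. Choose an integer $X=O(P+\log N)$ that is at least $P$ and at least the parameter $\Lambda$ of every $f_\omega$.

Suppose $d\ge3$ and some $f_\omega$ satisfies the hypothesis of Lemma 3 with $a=c(d-1)$. Its frame gives a $(P',r')$-rough function of degree at most $d-1$, with $P'\ge P$ and $r'\ge (P')^{c(d-1)}$. On a cube of disjoint swaps, the column of each row depends on at most one variable. This rough function is therefore a restriction of $H$. The induction hypothesis gives (7), after setting surplus variables to zero.

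In the remaining case, $\rho(f_\omega)\le X^{O(1)}$ for every $\omega$. This always holds when $d=2$, because $f_\omega$ is then linear. Apply Theorem 1 to each $f_\omega$. Represent each gadget state by a fixed permutation of the gadget's own lines, and follow each tree with all gadgets at $00$. Set to $00$ the $X^{O(1)}$ gadgets that contain a revealed cell. For every $\omega$, the function $H(\omega,\cdot)$ is now determined by

$$\sum_i\psi_i(s_i,s_i'),$$

where the $\psi_i$ are integer vectors with $X^{O(1)}$ coordinates of size $2^{O(X)}$. Here we have collected the linear forms for all $\omega$. Write

$$4\psi_i=\text{const}+a_i(-1)^{s_i}+b_i(-1)^{s_i'}+c_i(-1)^{s_i\oplus s_i'}.$$

Divide the gadgets into batches of a sufficiently large size $X^{O(1)}$, setting any left over to $00$. By the pigeonhole principle, each batch has two distinct subsets with the same sum of $(a_i,b_i)$. So it supports a nonzero vector $\eta$ with entries in $\{0,\pm1\}$ and $\sum\eta_i(a_i,b_i)=0$.

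Introduce variables $v,v'$ for the batch. Substitute $(v,v')$, $(1-v,1-v')$ or $(0,0)$ for $(s_i,s_i')$ according as $\eta_i$ is $1$, $-1$ or $0$. The result depends on $v,v'$ only through $\zeta=v\oplus v'$. In (9), the coefficient of $vv'$ is $\sum_{\eta_i\ne0}J_i\ne0$. So for some $\omega$ the result does depend on $\zeta$.

Fix the $\omega$ that serves the most batches. We obtain a restriction $F(\zeta_1,\zeta_2,\dots)$ that depends on $n_1\ge N/X^{O(1)}$ of its arguments, provided $N$ exceeds a fixed power of $X$. Setting every $v'$ to zero shows that $F$ has degree at most $d$.

*Part 3: an almost linear piece of $F$.* Let $\varepsilon=1/(12P)$ and $q=C_1P^3$, for a large integer constant $C_1$. Choose a random $q$-subset $I$ of the arguments on which $F$ depends, and an independent uniform point $\zeta^0$. For $i\in I$, let

$$G_i=F|_{\zeta_i=1}-F|_{\zeta_i=0},\qquad \nu_i^2=\mathbb E\,G_i^2>0.$$

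Bonami's inequality says that $\mathbb E\,G^4\le9^d(\mathbb E\,G^2)^2$ for functions of degree at most $d$ on the uniform cube [17, Chapter 9]. By the Paley–Zygmund inequality, $|G_i(\zeta^0)|\ge\nu_i/2$ with probability at least $9^{-d}/2$.

Given $i\in I$, a Fourier character of $G_i$ meets $I$ with probability at most $dq/n_1$. Consider $G_i$ on the subcube through $\zeta^0$ spanned by $I$. It has at most $(q+1)^d$ nonconstant Fourier coefficients, and their expected sum of squares is at most $dq\,\nu_i^2/n_1$. By the Cauchy–Schwarz and Markov inequalities, its oscillation exceeds $\varepsilon\nu_i/2$ with probability at most

$$\frac{16d(q+1)^{d+1}}{\varepsilon^2n_1}.$$

We have $X=O(CP)$, and the exponents in Part 2 do not depend on $C$. We can therefore choose $C$ so that the proviso in Part 2 holds and this probability is at most $9^{-d}/4$.

For some $I$ and $\zeta^0$, then, at least $9^{-d}q/4$ indices have the following property: $w_i=G_i(\zeta^0)$ is nonzero, and $|G_i-w_i|\le\varepsilon|w_i|$ on the whole subcube. The range $1\le|w_i|\le2^{P+1}$ is covered by $O(P^2)$ intervals of ratio $1+\varepsilon$. For large $C_1$, some $P$ of these indices satisfy $W\le|w_i|\le(1+\varepsilon)W$, where $W$ is their least $|w_i|$.

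Fix all other arguments as in $\zeta^0$, and negate $v'$ wherever $w_i<0$. Raising any of the $P$ remaining arguments now increases $F$ by an amount within $3\varepsilon W$ of $W$. Since $3\varepsilon P=1/4$, this proves (7). □

### 2.4. Realizing restrictions by forbidden cells

Forbidding cells cannot force two disjoint cycles to switch together. To identify two variables we must merge their cycles, and the cells used for merging carry costs of their own. We overcome this by making connectivity depend on an inner product, of which any one assignment sees only one factor. The estimate we use is the standard one for inner products [18].

**Theorem 3.** *For every $d\ge2$ there is $c$ with the following property. Let $m\ge2$ and $\rho(f)\ge(m\Lambda)^c$. Let $Q$ be any multilinear quadratic polynomial in $m$ Boolean variables, with integer coefficients of absolute value at most $m$. Then there is a set $E$ that allows exactly $2^m$ assignments $x(t)$, depending affinely on $t\in\{0,1\}^m$, and there are integers $A_0$ and $W>0$, such that*

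$$|f(x(t))-A_0-W\,Q(t)|\le W/4\qquad\forall t. \tag{10}$$

**Proof.** Apply Lemma 3 with $X=4m^3\Lambda$ and a large constant $a$. Choose a nonsingular submatrix of (5) of order $r=P^{c(d)}$. After renumbering, it gives a frame of order $r$. Denote its swaps by $z_1,\dots,z_N$, where $N=jr$.

The construction below uses $P^{O(1)}$ further free lines, with an exponent independent of $a$. These are available because the original frame has order at least $P^a$. We keep the revealed cells and fix a matching of all lines not used. We view cells as edges between rows and columns.

*Couplers.* Let

$$\kappa=(P+2)(m+1)^d,\qquad K=2\big(\kappa+2N+N\lceil\log(2m+2)\rceil+1\big).$$

A *coupler* with parameters $\sigma,\xi\in\{0,1\}^K$ has rows $p_i,p_i'$ and columns $q_i,q_i'$ for $0\le i\le K+1$. Put $\sigma_0=\sigma_{K+1}=1$ and $\xi_0=\xi_{K+1}=0$. The coupler has two kinds of edges.

- Its *main edges* are $p_iq_i$ and $p_i'q_i'$ if $\xi_i=0$, and $p_iq_i'$ and $p_i'q_i$ if $\xi_i=1$.
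- Its *link edges* are $q_ip_{i+1}$ for $i\le K$; $q_i'p_i'$ if $\sigma_i=0$; and $q_i'p_{i'}'$ if $i<i'$ are consecutive among the indices with $\sigma=1$.

The main edges depend only on $\xi$, and the link edges only on $\sigma$.

Apart from double edges, the coupler consists of two alternating paths that start at $p_0$ and $p_0'$. An index with $\sigma_i=0$ gives a double edge or a detour $p_iq_i'p_i'q_i$. An index with $\sigma_i=\xi_i=1$ exchanges the two paths. Call the coupler *even* or *odd* according to the parity of $\langle\sigma,\xi\rangle$. An even coupler joins the two members of each of its *terminal pairs* $(p_0,q_{K+1})$ and $(p_0',q_{K+1}')$. An odd coupler joins them crosswise.

*Cycles.* Introduce Boolean variables $y_1,\dots,y_N$. For each pair of literals of different variables, take a coupler and give one of its terminal pairs to each literal.

Also give the literal $y_e$ a terminal pair $(p,q)$ from the swap $z_e$, whose $-1$ cells are $pq$ and $p'q'$. This piece has the link edge $q'p'$. Its main edges are the $-1$ cells of $z_e$ if $\theta_e=0$, and the $+1$ cells if $\theta_e=1$. The bits $\theta_e$ are chosen later.

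Give each variable a spare row and a spare column. For each of its two literals, order the terminal pairs of that literal. Add link edges from the spare column to the first terminal row, from each terminal column to the next terminal row, and from the last terminal column to the spare row.

Suppose all couplers are even. Then each literal has an alternating path between its spare lines, and the two paths of a variable form a cycle. Let $\bar x(y)$ use the main edges on the paths of true literals, the link edges on the paths of false literals, and all double edges and fixed cells. This is an assignment, and

$$\bar x(y)=\bar x(0)+\sum_ey_e(D_e+\theta_ez_e), \tag{11}$$

where $D_e$ does not depend on $\theta$, and the terms for different $e$ are disjoint.

*Claim.* The couplers can be chosen even so that the following holds for every $\theta$ and every restriction $y(t)$ in which all of $t_1,\dots,t_m$ occur. There is a set $E$ allowing exactly $2^m$ assignments $x(t)$, affine in $t$, with $f(x(t))=f(\bar x(y(t)))$.

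Choose the couplers independently and uniformly among the even ones. Fix $\theta$ and $y(t)$. For each $i$, list the literals that the restriction makes equal to $t_i$, and *select* the coupler of each consecutive pair in the list. Let $s\le N$ be the number of selected couplers. If $s=0$, the assignments $\bar x(y(t))$ already serve, so let $s\ge1$. Condition on the unselected couplers.

From now on, $\sigma$ and $\xi$ denote the parameters of all selected couplers, with no parity condition. Define $x_{\sigma,\xi}(t)$ as follows. In a coupler selected for $t_i$, it uses all main edges if $t_i=1$ and all link edges if $t_i=0$. Elsewhere it is defined as $\bar x(y(t))$ was. It is an assignment, it is affine in $t$, and it equals $\bar x(y(t))$ when the selected couplers are even.

Let $\tau_{\sigma,\xi}$ be the function $t\mapsto f(x_{\sigma,\xi}(t))$. It has degree at most $d$, so it is one of at most $2^\kappa$ functions. For such a function $\tau$ and a nonempty set $S$ of selected couplers, put

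$$\beta_{S,\tau}(\sigma)=\mathbb E_\xi\Big[\mathbf 1\{\tau_{\sigma,\xi}=\tau\}\prod_{u\in S}(-1)^{\langle\sigma^u,\xi^u\rangle}\Big],$$

where $\xi$ is uniform and $\sigma^u,\xi^u$ are the parameters of coupler $u$.

Take $u\in S$, selected for $t_i$, and fix the parameters of all other couplers. The conditions $\tau_{\sigma,\xi}(t)=\tau(t)$ with $t_i=1$ do not involve $\sigma^u$. Those with $t_i=0$ do not involve $\xi^u$. The indicator therefore factors as $U(\sigma^u)V(\xi^u)$, with $U$ and $V$ taking values in $\{0,1\}$. By Parseval's identity, the mean absolute Fourier coefficient of $V$ is at most $2^{-K/2}$. Hence

$$\mathbb E_\sigma|\beta_{S,\tau}(\sigma)|\le2^{-K/2}.$$

Let $\pi_0(\sigma,\tau)$ be the probability over $\xi$ that $\tau_{\sigma,\xi}=\tau$ and all selected couplers are even. Define $\pi_1(\sigma,\tau)$ in the same way with all of them odd. Then

$$\pi_0-\pi_1=2^{1-s}\sum_{|S|\text{ odd}}\beta_{S,\tau},\qquad\text{so}\qquad \mathbb E_\sigma|\pi_0-\pi_1|\le2^{-K/2}.$$

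Call $(\sigma,\xi)$ *bad* if all selected couplers are even and $\pi_1(\sigma,\tau_{\sigma,\xi})=0$. Summing over $\tau$ shows that a uniform pair is bad with probability at most $2^{\kappa-K/2}$. Conditioning on even couplers multiplies this by at most $2^N$. There are at most $2^N(2m+2)^N$ choices of $\theta$ and $y(t)$. By the choice of $K$, some family of even couplers is bad for none of them.

For this family, we can replace $\xi$ by some $\xi'$ that gives the same function $\tau$ and makes every selected coupler odd. An odd coupler merges the two different cycles that pass through it. So for each $i$, all cycles belonging to $t_i$ merge into one.

Put $x(t)=x_{\sigma,\xi'}(t)$, and let $E$ be the union of the supports of these assignments. Then $E$ consists of $m$ disjoint cycles and some isolated edges, so it allows exactly the $2^m$ assignments $x(t)$. This proves the claim.

*Completion.* Fix couplers as in the claim. In (5), replace each swap $z_e$ of our frame by $D_e+\theta_ez_e$. The determinant is multilinear in $\theta$, and the coefficient of $\prod_e\theta_e$ is the original nonzero determinant. So it is nonzero for some Boolean $\theta$. By (4) and (11), $f(\bar x(y))$ is then $(P,r)$-rough, and Theorem 2 gives a restriction satisfying (7).

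Now use the identities

$$t=t\oplus0,\qquad 2tt'=t+t'+\big(t\oplus(1-t')\big)-1,\qquad -(t\oplus t')=\big((1-t)\oplus t'\big)-1.$$

They express $2Q$, up to a constant, as a sum of exclusive-ors of literals and constants. Adding $t_i+(1-t_i)$ for each $i$ makes every variable occur, and the number of terms is at most $4m^3\le P$. Substitute these terms into (7) and set surplus variables to zero. Applying the claim to the composite restriction gives (10), with $2W$ in place of $W$. □

The error term in (10) cannot be removed. For disjoint cells $c_a,c_a'$ and $n\ge4r$, the quartic $(1+\sum_{a\le r}x_{c_a}x_{c_a'})^2$ has exchange rank at least $r$. Its values are squares, and no four distinct squares form an arithmetic progression. So it has no exact rescaled copy of $t_1+t_2+t_3$.

Dependence on $\Delta$ is also necessary. Add to $f$ a very large multiple of a linear function that takes distinct values on all assignments. This preserves $\rho$, but turns every $\mathrm{AP}(f,E)$ into a LAP.

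### 2.5. Classes of instances

For a class $\mathcal C$ of instances of degree at most $d$, let $\mathrm{AP}(\mathcal C)$ be the problem with input $f\in\mathcal C$ and arbitrary $E$. Call $\mathcal C$ *hereditary* if it is closed under deleting equally many rows and columns, together with all monomials that use them.

**Theorem 4.** *Fix $d\ge2$.*

*(a) Let $\mathcal C$ be hereditary, with integer costs bounded by a constant. If $\rho$ is bounded on $\mathcal C$, then $\mathrm{AP}(\mathcal C)$ is solvable in randomized polynomial time. Otherwise it is NP-hard under polynomial-time reductions with polynomial advice, and it has no randomized polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*(b) Let $\mathcal C$ be any class with integer costs. Assume that, for some $\delta>0$, the independence number of $N$-vertex graphs requires circuits of size $2^{N^\delta}$ for all large $N$. Then $\mathrm{AP}(\mathcal C)$ has a randomized algorithm with running time quasi-polynomial in $n\Delta$ if and only if $\rho$ is bounded on $\mathcal C$ by a fixed power of $\log(2n\Delta)$.*

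**Proof.** Both algorithms come from Theorem 1.

For hardness, subdivide every edge of the complete graph $K_N$ twice. The resulting graph has $m=N^2$ vertices. Let

$$Q(t)=2\sum_{uv\text{ an edge}}t_ut_v-\sum_vt_v.$$

Given a graph $G$ on $N$ vertices, set to zero the variables of the subdivision vertices of its non-edges. The minimum of $Q$ is then $-\alpha(G)-|E(G)|$, because subdividing an edge twice increases the independence number by one [19].

In Theorem 3, setting a variable to zero amounts to forbidding one more cell. By (10), the optimal value determines the minimum of $Q$. Thus any one instance with $\rho(f)\ge(N^2\Lambda)^c$, together with the advice $x(\cdot)$, $A_0$ and $W$, serves for all graphs on $N$ vertices.

For (a), suppose $\rho$ is unbounded. For any $r$, take a nonsingular matrix (3) of order $r$. Attach a Boolean variable to each cell of $x$ outside the swaps, indicating whether its row and column are kept. The determinant is a function of degree at most $dr$ in these variables. It is nonzero at the all-ones point, and therefore at some point with at most $dr$ ones.

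So $\mathcal C$ contains an instance of order at most $(d+4)r$ and exchange rank at least $r$. A value of $r$ polynomial in $N$ satisfies $r\ge(N^2\Lambda)^c$. The instance and the advice then have polynomial size. Randomized polynomial-time algorithms yield polynomial-size circuits, which completes (a).

For (b), suppose no fixed power of $\Lambda$ bounds $\rho$. Then for infinitely many $N$, the class has an instance with $\rho\ge(N^2\Lambda)^c$ and $\Lambda=N^{o(1)}$. A randomized quasi-polynomial algorithm would give circuits of size $2^{N^{o(1)}}$ for these $N$, contrary to the assumption. □

## 3. Conclusion

For integer objectives of any fixed degree with forbidden cells, exchange rank separates solvable classes from hard ones, under the assumptions of Theorem 4. Every solvable class is explained by the same mechanism: after a few lines are assigned, the objective depends on a few linear forms, and absolute LAPs solve the problem. The two decompositions of Erdoğan and Tansel are its simplest cases.

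The exponents in our proofs are large, and we have not optimized them. The hardness reductions use advice, and we do not know whether it can be removed in Theorem 4(a). Randomization enters the algorithm only through exact matching, for which a deterministic algorithm has been announced [20]; we do not rely on it. A classification for costs given in binary is not addressed here and would need a different invariant.
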